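# Actuator Scheduling for Contractive Linear Systems: The Size–Gap Trade-off of Semidefinite Relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract—** This letter determines how much can be gained by enlarging the convex relaxation of finite-horizon linear-quadratic actuator scheduling. We consider plants with $N$ actuators, identity state weights and $\|A_t\|^2\le\rho<1$. We admit every semidefinite relaxation whose constraints depend on the plant but not on the noise covariances. Enumerating windows of $\ell$ steps gives size $N^\ell$, up to polynomial factors, and a multiplicative gap of at most $1/(1-\rho^{\ell+1})$. We prove that this is optimal in the worst case, up to a constant factor in $\ell$ and a polynomial factor in the size. For all $N\ge2$, $\rho$ and $\ell\ge1$, there is a plant with time-varying multi-input actuators and $O(\ell N^3)$ states on which every relaxation of size at most $(1-\rho)N^\ell$ has gap at least $1/(1-\rho^{C\ell})$. Here $C$ is an absolute constant, and no complexity assumption is used. For large gaps, the trade-off persists for time-invariant plants and noise with sufficiently many actuators, for actuation costs, and for two time-varying single-input actuators.

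## I. Introduction

In a networked control system, many actuators may share a channel that serves only a few of them at a time. The order of service affects the closed-loop cost, and the number of possible orders is exponential in the horizon. Convex relaxations are a common remedy. They suggest a schedule, and their optimal value certifies how far that schedule can be from optimal.

Existing guarantees address several criteria. Sparse schedules that approximate the controllability Gramian are constructed in [3]. For the linear-quadratic cost, [4] bounds the fraction of the optimal cost reduction that greedy scheduling achieves. For the related problem of static sensor selection, constant-factor approximation is NP-hard [5]. A recent survey is [6].

Building on the sensor scheduling method of [2], Jiao, Maity, Baras and Hirche [1] replace the choice of an actuator by a convex combination. They obtain a compact semidefinite program (SDP) and round it by tracking its solution. Their suboptimality bound is additive and involves the unknown optimal schedule. These works leave open whether another SDP of moderate size could be much tighter.

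In combinatorial optimization, such questions are answered by lower bounds on the size of relaxations. Lee, Raghavendra and Steurer [7] derived superpolynomial SDP bounds from sum-of-squares lower bounds, and [8] obtained stronger bounds for linear programs with inner-product gadgets. Exponential SDP bounds were recently proved for matching [9] and for constraint satisfaction [10]; see also [11]. These results supply our main tool. They do not say how the necessary size depends on the dynamics of a plant, and we know of no earlier size lower bound for actuator scheduling.

Let $\tau=1/(1-\rho)$ be the time constant. For the plants and relaxations described in the abstract, our contributions are as follows.

(i) We determine the worst-case size needed for a prescribed gap, up to polynomial factors and a constant in the exponent. For $\rho\ge1/2$, it is $N^{\Theta(\tau/\gamma)}$ for a gap $\gamma\ge2$, and $N^{\Theta(\tau\log(1/\varepsilon))}$ for a gap $1+\varepsilon\le3/2$.

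(ii) We deduce that every family of polynomial-size relaxations has worst-case gap $\Omega(\tau)$. The relaxation of [1] is therefore optimal among them up to a constant factor, which depends on the degree of the polynomial.

(iii) For large gaps, we prove matching bounds in three further settings. The first has time-invariant data, $k\ge1$ active actuators per step and sufficiently large $N$. The second has fixed noise and variable actuation costs. The third has two time-varying single-input actuators.

Section II formulates the problem, and Section III proves the trade-off. Section IV treats multiple actuators and actuation costs. Section V gives the single-input example, and Section VI concludes.

***Notation:*** We write $[m]=\{1,\dots,m\}$ and $z^S=\prod_{i\in S}z_i$. The Euclidean, spectral and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. Expectations over finite sets are uniform, and $\mathbb F_2$ is the field with two elements. The symbol $C$ denotes a sufficiently large absolute constant. We often use $\rho^\tau\le1/2$ and $1-\rho^j\le j/\tau$ for integers $j\ge1$.

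## II. Problem Formulation

A schedule $\sigma:\{0,\dots,T-1\}\to[N]$ selects one actuator at each time in the system

$$x_{t+1}=A_tx_t+B_t(\sigma(t))u_t+w_t,\qquad x_t\in\mathbb R^n .$$

The vectors $x_0\sim\mathcal N(0,W_{-1})$ and $w_t\sim\mathcal N(0,W_t)$ are independent, and their covariances may be singular. The controller observes the state and minimizes

$$\mathbb E\Big[\sum_{t=0}^Tx_t^\top Q_tx_t+\sum_{t=0}^{T-1}u_t^\top R_t(\sigma(t))u_t\Big],$$

where $Q_t,R_t(j)\succ0$. Put $V_t(j)=B_t(j)R_t(j)^{-1}B_t(j)^\top$ and $W=(W_{-1},\dots,W_{T-1})$. The optimal cost for a given schedule is

$$J(\sigma,W)=\sum_{t=0}^T\operatorname{tr}\big(K_t(\sigma)W_{t-1}\big),$$

$$K_T=Q_T,\qquad K_t=Q_t+A_t^\top\big(K_{t+1}^{-1}+V_t(\sigma(t))\big)^{-1}A_t. \tag{1}$$

**Problem 1 (Actuator Scheduling).** Find a schedule that attains $J^*(W)=\min_\sigma J(\sigma,W)$.

The *plant* consists of all data except $W$. For $0<\rho<1$, let $\mathcal P(\rho)$ be the class of plants with $Q_t=I$ and $\|A_t\|^2\le\rho$. After a change of coordinates, this covers all plants with $A_t^\top Q_{t+1}A_t\preceq\rho Q_t$.

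We use the standard model of an SDP relaxation [7]. A *relaxation of size* $s\ge1$ for a plant consists of:

- a set $\mathcal S=\{y:\mathcal L(y)\succeq0\}$, where $\mathcal L$ is an affine map into the symmetric $s\times s$ matrices;
- a point $y_\sigma\in\mathcal S$ for every schedule;
- for every $W$, an affine function $\phi_W$ with $\phi_W(y_\sigma)=J(\sigma,W)$ for all $\sigma$.

Its value is $J^o(W)=\inf_{\mathcal S}\phi_W$. Its *gap* is the least $\gamma\ge1$ such that $J^*(W)\le\gamma J^o(W)$ for all $W$. The gap is infinite if no such $\gamma$ exists.

Variables and equality constraints are not counted, and the orders of several inequalities add. The map $\mathcal L$ may depend on the plant in any way, and need not be efficiently computable.

The SDP in [1, Problem 4], with the constant $\sum_t\operatorname{tr}(Q_tW_{t-1})$ restored to its objective, is a relaxation of size $O((n+N)T)$. On $\mathcal P(\rho)$ its value is at least $\sum_t\operatorname{tr}W_{t-1}$, while (1) gives $K_t\preceq\tau I$. Its gap is therefore at most $\tau$.

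**Problem 2 (Relaxation Design).** Determine the size needed to guarantee a given gap on $\mathcal P(\rho)$.

## III. Relaxations with Matching Size and Gap Bounds

We first give a simple relaxation. We then prepare the tools needed to show that it is essentially optimal.

### A. A Window Relaxation

Fix an integer $\ell\ge0$ and put $t'=\min\{t+\ell,T\}$. Let $K^\ell_t$ be obtained by running (1) from the value $I$ at time $t'$ back to time $t$. It depends only on the word $\omega=(\sigma(t),\dots,\sigma(t'-1))$.

**Problem 3.** Minimize $\sum_t\operatorname{tr}(K_tW_{t-1})$ over symmetric matrices $K_t$ and probability distributions $\theta_t$ on these words, subject to

$$K_t\succeq\sum_\omega\theta_t(\omega)K_t^\ell(\omega),$$

and to $\theta_t$ and $\theta_{t+1}$ having the same marginal on their common times.

**Theorem 1.** *For every plant in $\mathcal P(\rho)$, Problem 3 is a relaxation of size at most $(T+1)(n+N^\ell)$ with gap at most*

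$$\frac1{1-\rho^{\ell+1}}\le1+\frac{\tau}{\ell+1}.$$

*Proof:* We use a truncation argument familiar from receding horizon control [12]. We claim that

$$K_t^\ell\preceq K_t(\sigma)\preceq K_t^\ell/(1-\rho^{\ell+1}). \tag{2}$$

The first inequality holds because truncation drops nonnegative costs. It is an equality if $t'=T$.

Otherwise, take an optimal noise-free trajectory of the truncated problem, and let $S_i$ be its cost from time $t+i$ on. Put $\tau_i=1+\rho+\dots+\rho^i$. Comparison with zero input gives $S_i\le\tau_{\ell-i}|x_{t+i}|^2$. Hence, for $i<\ell$,

$$S_{i+1}\le S_i-|x_{t+i}|^2\le\rho\,\frac{\tau_{\ell-i-1}}{\tau_{\ell-i}}\,S_i .$$

It follows that $|x_{t+\ell}|^2=S_\ell\le\rho^\ell S_0/\tau_\ell$. Continuing with zero input adds at most $\rho\tau|x_{t+\ell}|^2\le S_0\rho^{\ell+1}/(1-\rho^{\ell+1})$ to the cost. This proves (2).

By (2), every schedule gives a feasible point with the correct cost. Conversely, feasible distributions $\theta_t$ are the marginals of a random schedule, obtained by sampling each new entry conditionally on the overlap. Thus $J^o(W)=\min_\sigma\sum_t\operatorname{tr}(K_t^\ell W_{t-1})$, and (2) bounds the gap. The last inequality of the theorem follows from $\rho^{-j}-1\ge j(\rho^{-1}-1)$. ∎

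**Remark 2.** Dynamic programming over the words finds the minimizing schedule. By (2), its true cost is at most $J^o(W)/(1-\rho^{\ell+1})$.

### B. Parity Systems and Semidefinite Factorizations

Our plants will encode the following systems of equations.

**Lemma 3** ([13], [14])**.** *There are absolute constants $\delta>0$, $D$ and $m_0$ with the following property. For every $m\ge m_0$ there is a system of $M$ equations*

$$e:\quad z_{i_1}z_{i_2}z_{i_3}=\epsilon_e\qquad(i_1<i_2<i_3,\ \epsilon_e=\pm1)$$

*in $z\in\{\pm1\}^m$ such that:*

*(a) $m\le M\le18m$, and each variable occurs in at most $D$ equations;*

*(b) the fraction $\nu(z)$ of violated equations is at least $1/4$ for every $z$;*

*(c) some linear functional $\tilde{\mathbb E}$ on functions of $z$ satisfies $\tilde{\mathbb E}1=1$, $\tilde{\mathbb E}\nu=0$, $|\tilde{\mathbb E}z^S|\le1$ for all $S$, and $\tilde{\mathbb E}f^2\ge0$ whenever $\deg f\le8\delta m$.*

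*Proof:* Draw $18m$ equations independently and uniformly. We use the theorem of Grigoriev and Schoenebeck [13], [14]; see also [15, Theorem 1.2 and Remark 1.3]. It states that, for some $\delta>0$ and with probability tending to one, there is a linear functional on polynomials of degree at most $2\lfloor8\delta m\rfloor$ with three properties. It satisfies $\tilde{\mathbb E}1=1$, it is nonnegative on squares of polynomials of degree at most $8\delta m$, and $\tilde{\mathbb E}z_{i_1}z_{i_2}z_{i_3}=\epsilon_e$ for every equation.

Applying it to $(z^{S_1}\pm z^{S_2})^2$ gives $|\tilde{\mathbb E}z^S|\le1$ on its domain. Extend it by zero on all higher monomials.

By Hoeffding's inequality, every $z$ violates at least a third of the equations, except with probability at most $2^m\exp(-m)$. Now delete each equation that contains a variable occurring more than $D=4000$ times. A given variable of a given equation occurs at most $55$ times in expectation. By Markov's inequality, the expected deleted fraction is at most $165/D$, so this fraction exceeds $1/12$ with probability below $1/2$. For large $m$, the remaining system satisfies (a)–(c) with positive probability. ∎

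Fix an integer $q_0\ge4$ with $q_0^\delta\ge3$. A *gadget of width* $q$ is a map $g:\mathcal A\times\mathcal B\to\{\pm1\}$ on finite sets, with $|\mathcal B|=q$, whose columns $g(\cdot,b)$ have mean zero and are pairwise orthogonal. For $\alpha\in\mathcal A^m$ and $\beta\in\mathcal B^m$, write

$$z(\alpha,\beta)=\big(g(\alpha_i,\beta_i)\big)_{i\in[m]},\qquad\beta_e=(\beta_{i_1},\beta_{i_2},\beta_{i_3}).$$

The next lemma is a lifting theorem of the type introduced in [7]. Exponential bounds of this kind are known [9]–[11], and we do not count it among our contributions. We include a proof because we need the explicit dependence on $q$ and $\eta$.

**Lemma 4.** *Let $m\ge m_0$, $q\ge q_0$ and $\eta>0$. Suppose that*

$$\nu(z(\alpha,\beta))-\eta=\operatorname{tr}(F_\alpha G_\beta)\quad\text{for all }\alpha,\beta,$$

*where $F_\alpha,G_\beta\succeq0$ have order $r$. Then $\eta\le rq^{-\delta m}$.*

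*Proof:* We first rescale the factors, in the spirit of [16]. The $F_\alpha$ are not all zero, since $\tilde{\mathbb E}\nu\ne\eta$. Restrict all factors to the sum of the ranges of the $F_\alpha$. Let $\bar F$ maximize the determinant over the convex hull of the $F_\alpha$. Replace the factors by $\bar F^{-1/2}F_\alpha\bar F^{-1/2}$ and $\bar F^{1/2}G_\beta\bar F^{1/2}$.

First-order optimality now gives $\operatorname{tr}(F_\alpha-I)\le0$. Since $I$ is a convex combination of the $F_\alpha$, we also have $\operatorname{tr}G_\beta\le1$. Thus $\|F_\alpha\|_F\le r$ and $\|G_\beta\|_F\le1$.

Next consider one coordinate. Put $\mu=q^{1/4}$. Given matrices $X(a)\succeq0$ for $a\in\mathcal A$, and given $b\in\mathcal B$, define

$$X_\pm=\mathbb E_a[(1\pm g(a,b))X(a)],$$

$$H_0=\tfrac12\big(X_+^{1/2}+X_-^{1/2}\big),\qquad H_1=\tfrac12\big(X_+^{1/2}-X_-^{1/2}\big),$$

$$X'(b)=[\,H_0\ \ \mu H_1\,]^\top[\,H_0\ \ \mu H_1\,]\succeq0 .$$

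For $z=\pm1$ and $E(z)=[1,\ z/\mu]^\top\otimes I$, we have

$$E(z)^\top X'(b)E(z)=(H_0+zH_1)^2=\mathbb E_a[(1+zg(a,b))X(a)]. \tag{3}$$

Let $v$ be a unit eigenvector of $H_1$ with eigenvalue $\lambda$. Since $H_0\pm H_1\succeq0$,

$$|v^\top(X_+-X_-)v|=4|\lambda|\,v^\top H_0v\ge4\lambda^2 .$$

Summing the squares over an eigenbasis gives a special case of an inequality from [17]:

$$\|H_1^2\|_F\le\tfrac14\|X_+-X_-\|_F=\tfrac12\big\|\mathbb E_a[g(a,b)X(a)]\big\|_F .$$

Moreover, $H_0^2+H_1^2=\mathbb E_aX(a)$. Therefore

$$\|X'(b)\|_F=\|H_0^2+\mu^2H_1^2\|_F\le\|\mathbb E_aX(a)\|_F+\tfrac{\sqrt q}2\big\|\mathbb E_a[g(a,b)X(a)]\big\|_F .$$

Bessel's inequality gives $\sum_b\|\mathbb E_a[g(a,b)X(a)]\|_F^2\le\mathbb E_a\|X(a)\|_F^2$. By Minkowski's inequality,

$$\big(\mathbb E_b\|X'(b)\|_F^2\big)^{1/2}\le\tfrac32\big(\mathbb E_a\|X(a)\|_F^2\big)^{1/2}. \tag{4}$$

Apply the operation $X\mapsto X'$ to $F_\alpha$ in the coordinate $\alpha_1$, with the other coordinates held fixed. Apply it to the result in the coordinate $\alpha_2$, and so on. This produces matrices $F'(\beta)\succeq0$ with blocks $F'_{S,S'}(\beta)$ indexed by $S,S'\subseteq[m]$. By (4), we can fix $\beta$ with $\|F'(\beta)\|_F\le(3/2)^mr$. By (3), for all $z\in\{\pm1\}^m$,

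$$\sum_{S,S'}\mu^{-|S|-|S'|}z^Sz^{S'}F'_{S,S'}(\beta)=\mathbb E_\alpha\big[F_\alpha\mid z(\alpha,\beta)=z\big].$$

Taking the trace against $G_\beta$ gives

$$\nu(z)-\eta=\sum_{S,S'}\mu^{-|S|-|S'|}\Gamma_{S,S'}\,z^Sz^{S'},\qquad\Gamma_{S,S'}=\operatorname{tr}\big(F'_{S,S'}(\beta)G_\beta\big).$$

The matrix $\Gamma$ is positive semidefinite, and $\sum|\Gamma_{S,S'}|\le2^m\|\Gamma\|_F\le3^mr$.

The terms with $|S|,|S'|\le8\delta m$ form a sum of squares on which $\tilde{\mathbb E}$ is nonnegative. Every other term carries a factor of at most $q^{-2\delta m}$. Applying $\tilde{\mathbb E}$ yields $-\eta\ge-3^mq^{-2\delta m}r\ge-rq^{-\delta m}$. ∎

The standard factorization argument [18] turns this into a statement about schedules.

**Proposition 5.** *Let $m\ge m_0$ and $q\ge q_0$. Suppose that there are schedules $\sigma_\alpha$, covariances $W^\beta$, numbers $J_\beta$ and $\kappa>0$, and matrices $X_\alpha,Y_\beta\succeq0$ of order $s'\ge0$ such that*

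$$J(\sigma_\alpha,W^\beta)+\operatorname{tr}(X_\alpha Y_\beta)=J_\beta+\kappa\,\nu(z(\alpha,\beta)) \tag{5}$$

*for all $\alpha,\beta$. Then, for every relaxation of size $s$, some $\beta$ satisfies*

$$J^o(W^\beta)\le J_\beta+\kappa(s+s'+1)q^{-\delta m}.$$

*Proof:* Let $\eta=\min_\beta(J^o(W^\beta)-J_\beta)/\kappa$. We may assume $\eta>0$.

Restrict $y$ to the affine hull of $\mathcal S$, and let $y_0$ be a relative interior point. Every $\mathcal L(y)$ vanishes on the kernel of $\mathcal L(y_0)$. After removing this kernel, the constraint is strictly feasible. SDP duality then gives $Z_\beta\succeq0$ and $\mu_\beta\ge0$ with

$$\phi_{W^\beta}(y)-J_\beta-\kappa\eta=\operatorname{tr}(\mathcal L(y)Z_\beta)+\mu_\beta .$$

By (5), Lemma 4 applies to $F_\alpha=\mathcal L(y_{\sigma_\alpha})\oplus1\oplus X_\alpha$ and $G_\beta=\kappa^{-1}(Z_\beta\oplus\mu_\beta\oplus Y_\beta)$. ∎

### C. The Lower Bound

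In a contractive plant, the effect of a late decision is exponentially small, and early decisions can mask it. The construction below arranges the states in groups of four. Within each group, all dependence on the schedule cancels exactly, except for one parity.

**Theorem 6.** *Let $0<\rho<1$, and let $N\ge2$ and $\ell\ge1$ be integers. There is a plant with $N$ actuators, $A_t=\sqrt\rho\,I$, $Q_t=R_t(j)=I$, diagonal $0/1$ matrices $B_t(j)$, $n\le C\ell N^3$ and $T\le C\ell+\tau$, for which every relaxation of size at most $N^\ell/\tau$ has gap at least*

$$\frac1{1-\rho^{C\ell}}\ge\frac\tau{C\ell}.$$

*Proof: Step 1 (the plant).* Put $h=\lfloor\log_2N\rfloor$. Label the actuators by a surjection $\chi:[N]\to\mathbb F_2^h$. Use the gadget

$$\mathcal A=(\mathbb F_2^h)^{q_0},\qquad\mathcal B=\{0,\dots,q_0-1\}\times(\mathbb F_2^h\setminus\{0\}),\qquad g(a,(d,\xi))=(-1)^{\langle a_d,\xi\rangle}.$$

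Its columns are distinct nontrivial characters of $\mathcal A$. Its width $q=q_0(2^h-1)$ satisfies $\max\{N,q_0\}\le q\le q_0N$.

Set $m=\max\{m_0,\lceil(\ell+4)/\delta\rceil\}$, $L=q_0m$ and $T=L+\lceil\tau\rceil$. Variable $i$ owns the times $(i-1)q_0+d$ for $0\le d<q_0$. The labels that a schedule uses before time $L$ thus form an element $\alpha(\sigma)\in\mathcal A^m$, and every element arises in this way.

There is one *group* $(e,b)$ for each equation $e$ and each $b\in\mathcal B^3$. Write $b_p=(d_p,\xi_p)$ and $t_p=(i_p-1)q_0+d_p$ for $p=1,2,3$. Then $t_1<t_2<t_3<L$.

The group has four scalar states, one for each $\zeta\in\{\pm1\}^3$ with $\zeta_1\zeta_2\zeta_3=-\epsilon_e$. The entry of $B_t(j)$ at such a state equals one exactly when, for some $p$,

$$t=t_p\quad\text{and}\quad(-1)^{\langle\chi(j),\xi_p\rangle}\ne\zeta_p .$$

In total, $n=4Mq^3\le C\ell N^3$.

*Step 2 (one state).* The matrices $K_t$ are diagonal. Each diagonal entry obeys

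$$\pi_T=1,\qquad\pi_t=1+\frac{\rho\,\pi_{t+1}}{1+v_t\pi_{t+1}}, \tag{6}$$

where $v_t\in\{0,1\}$ indicates actuation at time $t$. For a fixed group, write $\pi_0=\psi(v_{t_1},v_{t_2},v_{t_3})$. Put $\lambda=\rho^{L+1}$. Actuation at time $t$ gives $\pi_t\le1+\rho$, so

$$\psi(v)\le1+\rho+\dots+\rho^L=\tau(1-\lambda)\quad\text{for }v\ne0. \tag{7}$$

Let $\Delta_{ij}=\psi(i,j,0)-\psi(i,j,1)$. The two recursions in this difference share the value $\pi=\pi_{t_3+1}\ge\max\{1,\tau/2\}$. At time $t_3$ they differ by $\rho\pi^2/(1+\pi)\ge\rho\tau/4$.

Each earlier step multiplies the difference between two values $\pi,\pi'\ge1$ by $\rho/((1+v_t\pi)(1+v_t\pi'))$. This factor equals $\rho$ if $v_t=0$, and lies in $(0,\rho/4]$ if $v_t=1$. Hence

$$\Delta_{00}\ge\lambda\tau/4,\qquad\Delta_{10},\Delta_{01}\le\Delta_{00}/4,\qquad\Delta_{11}\ge0 .$$

Call a pattern $v$ even or odd according to its number of ones, and put $\kappa=\lambda\tau/8$. Then

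$$\kappa_{e,b}:=\sum_{v\text{ even}}\psi(v)-\sum_{v\text{ odd}}\psi(v)=\Delta_{00}-\Delta_{10}-\Delta_{01}+\Delta_{11}\ge\kappa . \tag{8}$$

*Step 3 (the noise).* For $\beta\in\mathcal B^m$, let $W^\beta_t=0$ for $t\ge0$, and let $W_{-1}^\beta$ be diagonal. It gives each state of each group $(e,\beta_e)$ the variance $\kappa/(M\kappa_{e,\beta_e})\le1/M$, and all other states the variance zero.

Fix any schedule and put $z=z(\alpha(\sigma),\beta)$. State $\zeta$ of the group $(e,\beta_e)$ is actuated at time $t_p$ exactly when $z_{i_p}\ne\zeta_p$. The four states therefore see the four odd patterns if $z$ satisfies $e$, and the four even patterns otherwise. By (7) and (8),

$$J(\sigma,W^\beta)=J_\beta+\kappa\,\nu(z),\qquad0<J_\beta\le4\tau(1-\lambda),$$

where $J_\beta$ does not depend on $\sigma$. In particular, $J^*(W^\beta)\ge J_\beta+\kappa/4$.

*Step 4 (the gap).* If $1\le s\le N^\ell/\tau$, then $(s+1)q^{-\delta m}\le2N^{-4}/\tau\le1/(8\tau)$. Proposition 5 with $s'=0$ gives a $\beta$ for which

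$$J^o(W^\beta)\le J_\beta+\frac\kappa{8\tau}\le5\tau(1-\lambda),\qquad J^*(W^\beta)-J^o(W^\beta)\ge\frac\kappa8=\frac{\lambda\tau}{64}.$$

Here we used $\tau(1-\lambda)\ge1$. The gap is thus at least

$$1+\frac\lambda{320(1-\lambda)}\ge\frac1{1-\lambda^{320}},$$

because $\lambda^{-320}-1\ge320(\lambda^{-1}-1)$. Since $320(L+1)\le C\ell$, the theorem follows. ∎

**Corollary 7.** *For every $p\ge1$ there is a constant $C_p$ with the following property. For every $\rho$, some plant in $\mathcal P(\rho)$ has no relaxation of size at most $(nNT)^p$ with gap below $\tau/C_p$.*

*Proof:* Choose $\ell$, depending only on $p$, with $2^{\ell-5p-1}\ge(2C^2\ell^2)^p$. Apply Theorem 6 with $N=\lceil\tau\rceil\ge2$. Then $nNT\le2C^2\ell^2N^5$, so $(nNT)^p\le N^{\ell-1}\le N^\ell/\tau$. ∎

**Remark 8.** To answer Problem 2, write the target gap as $\gamma=1/(1-\rho^\Lambda)$, that is,

$$\Lambda=\frac{\log(\gamma/(\gamma-1))}{\log(1/\rho)}.$$

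By Theorem 1, size $(T+1)(n+N^\Lambda)$ always suffices. If $\Lambda\ge2C$, then Theorem 6 with $\ell=\lfloor\Lambda/(2C)\rfloor$ shows that some plant requires size greater than $N^{\Lambda/(4C)}/\tau$. For $\rho\ge1/2$, the exponent $\Lambda$ has order $\tau/\gamma$ when $\gamma\ge2$, and order $\tau\log(1/\varepsilon)$ when $\gamma=1+\varepsilon\le3/2$.

## IV. Extensions to Multiple Actuators and Actuation Costs

We now consider the two extensions proposed in [1, Section IV].

### A. Multiple Actuators and Time-Invariant Data

Suppose that $k\ge1$ actuators are active at each time. Their matrices $V_t(j)$ then add in (1). Treating each $k$-subset as a virtual actuator, as suggested in [1], Theorem 1 gives size at most $(T+1)(n+N^{k\ell})$ and gap at most $1+\tau/(\ell+1)$. For large gaps, an exponent of order $k\ell$ is necessary even if none of the data vary with time.

**Theorem 9.** *Let $0<\rho<1$, $k,\ell\ge1$, $N\ge C(k\ell)^2$ and $T\ge2\lceil\tau\rceil$. There is a time-invariant plant in $\mathcal P(\rho)$ with $N$ multi-input actuators and $n\le C\tau N^3$ for which, with $k$ active actuators per step, every relaxation of size at most $N^{k\ell}/\tau$ has gap at least $\tau/(C\ell)$. This holds even if only covariances with $W_{-1}=\dots=W_{T-1}$ are admitted.*

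*Proof:* Put $L=\ell\max\{m_0,\lceil10/\delta\rceil\}$ and $m=kL$. If $L>\tau$, the claimed gap is at most one and there is nothing to prove. Assume $L\le\tau$.

Let $h=\lfloor\log_2(N/m)\rfloor$. Use the gadget $g(a,b)=(-1)^{\langle a,b\rangle}$ with $\mathcal A=\mathbb F_2^h$ and $\mathcal B=\mathcal A\setminus\{0\}$. Since $N\ge C(k\ell)^2$, its width satisfies $q\ge\sqrt N\ge q_0$. Hence $q^{\delta m}\ge N^{5k\ell}$. Label the actuators by a surjection onto $[m]\times\mathcal A$.

The plant consists of disjoint *chains*, each with positions $0,\dots,\lceil\tau\rceil$. The matrix $A$ moves the content of each position to the next and multiplies it by $\sqrt\rho$. The content of the last position is discarded. An actuator that *serves* a chain has a separate unit input at each of its positions $1,\dots,L$. All weights are identity matrices. There are two kinds of chains:

- Chain $i\in[m]$ is served by all actuators with a label of the form $(i,a)$.
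- Chain $(e,b,\zeta)$, where $b\in\mathcal B^3$ and $\zeta_1\zeta_2\zeta_3=-\epsilon_e$, is served by the actuators with a label $(i_p,a)$ such that $g(a,b_p)\ne\zeta_p$, for some $p\in\{1,2,3\}$.

The number of chains is $s'=m+4Mq^3\le73N^3$. Noise enters only at position $0$, independently across chains. At all times, $W^\beta$ gives variance $D$ to each chain $i$, variance one to each chain $(e,\beta_e,\zeta)$, and variance zero to the others.

The matrices $K_t$ are diagonal, and (6) holds along each chain, with $v_t$ counting the inputs applied at the next position. The entry of $K_t$ at position $0$ is always at most $\tau$. It is at most $L+1$ if the chain is served during $[t,t+L-1]$, or if $t>T-L$. It is at least $\tau/2$ if the chain is not served in this window and $t\le T-\lceil\tau\rceil$.

Consider any schedule and any $t\le T-\lceil\tau\rceil$. The window contains $m$ activations. If $u$ variables receive no label in it, then at most $u$ variables receive more than one. Set $z_i=g(a,\beta_i)$ for some label $(i,a)$ in the window, and choose $z_i$ arbitrarily if there is none.

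At least $M/4-Du$ equations are violated by $z$ and contain no variable with several labels. Each leaves the chain $(e,\beta_e,(z_{i_1},z_{i_2},z_{i_3}))$ unserved. The $u$ unlabelled variables leave chains of total variance $Du$ unserved. The total unserved variance is thus at least $M/4$. Summing over $t$ gives

$$J^*(W^\beta)\ge(T+1)M\tau/16 .$$

Now let $\sigma_\alpha$ have period $L$ and use each label $(i,\alpha_i)$ once per period. Each chain is then served either in every full window or never. Among the chains with positive variance, exactly one is never served for each equation violated by $z(\alpha,\beta)$, and there are no others.

The total cost of a chain per unit variance is at most

$$(T+1)\big(L+1+\tau\cdot\mathbf 1[\text{the chain is never served}]\big).$$

Let $X_\alpha$ be the diagonal matrix of the slacks in these bounds. Let $Y_\beta$ be the diagonal matrix of the variances. Then (5) holds with

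$$J_\beta=(T+1)(L+1)(4M+Dm),\qquad\kappa=(T+1)M\tau .$$

Also, $(s+s'+1)q^{-\delta m}\le75N^{3-4k\ell}/\tau\le1/\tau$. By Proposition 5, some $\beta$ has $J^o(W^\beta)=O((T+1)M\ell)$. Comparing this with the bound on $J^*$ proves the theorem. ∎

### B. Actuation Costs

With actuation costs $c_t(j)\ge0$, the objective becomes $J(\sigma,W)+\sum_tc_t(\sigma(t))$. For $\ell\ge1$, Theorem 1 extends by adding the expected actuation cost, which is linear in the $\theta_t$.

In this setting, a lower bound survives even if the constraints are tailored to the noise. We fix $W$ and let $c$ take its place in the definitions of a relaxation and its gap. Proposition 5 and its proof are unchanged.

**Theorem 10.** *Let $0<\rho<1$ and $\ell\ge1$. There is a plant in $\mathcal P(\rho)$ with two time-varying multi-input actuators, $n\le C\ell$ and $T\le C\ell+\tau$, with the following property. For the fixed noise $W_{-1}=I$, $W_t=0$ $(t\ge0)$ and variable actuation costs, every relaxation of size at most $2^\ell/\tau$ has gap at least $\tau/(C\ell)$.*

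*Proof:* Take the plant of Theorem 6 with $N=2$, so that $q=q_0$. After the first $L$ steps, insert one extra step for each group. At this step, actuator 2 acts on the four states of the group, and actuator 1 acts on nothing. All actuation now occurs before time $L'=L+Mq_0^3=O(\ell)$.

The cost vector $c^\beta$ charges $\tau$ for using actuator 2 at the step of any group $(e,\beta_e)$. All other actuation costs are zero.

Under any schedule, each equation violated by $z(\alpha(\sigma),\beta)$ either incurs this charge or leaves a state that is never actuated. Such a state costs at least $\tau/2$. The optimal cost is therefore at least $M\tau/8$.

Let $\sigma_\alpha$ follow $\alpha$ during the first $L$ steps. At the step of group $(e,b)$, let it use actuator 2 exactly when the values $g(\alpha_{i_p},b_p)$ violate $e$. Every state is then actuated, so the control cost is at most $n(L'+1)$. The actuation cost is $M\tau\,\nu(z(\alpha,\beta))$.

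Thus (5) holds with $J_\beta=n(L'+1)$, $\kappa=M\tau$, $Y_\beta=1$, and $X_\alpha$ equal to the slack in the bound on the control cost. Since $(s+2)q^{-\delta m}\le1/\tau$ and $n=4Mq_0^3$, Proposition 5 gives a $\beta$ with relaxed value $O(M\ell)$. ∎

## V. An Example with Two Scalar Actuators

The preceding plants have multi-input actuators. The next example shows that, for $N=2$ and large gaps, scalar inputs suffice. It also shows what happens without contractivity.

**Theorem 11.** *Consider plants with two time-varying single-input actuators, $Q_t=I$ and $R_t(j)=1$.*

*(a) For every $0<\rho<1$ and $\ell\ge1$, there is such a plant with $A_t=\sqrt\rho\,I$, $n\le C\ell$ and $T\le C\ell+\tau$ for which every relaxation of size at most $2^\ell/\tau$ has gap at least $\tau/(C\ell)$.*

*(b) For every $T\ge C$, there is such a plant with $A_t=2I$ and $n\le T$ for which every relaxation of size at most $2^{T/C}$ has gap at least $2^{T/C}$.*

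*Proof:* Let $A_t=\sqrt\rho\,I$, allowing $\rho=4$ for part (b), and let $m\ge m_0$. Use the gadget $g(a,b)=a_b$ with $\mathcal A=\{\pm1\}^{q_0}$ and $\mathcal B=[q_0]$. Name the actuators $\pm1$.

Identify the first $L=mq_0+Mq_0^3$ times with the pairs $(i,b)\in[m]\times\mathcal B$ and the pairs $(e,b)$ with $b\in\mathcal B^3$. Define $\Phi\in\mathbb R^{M\times L}$ as follows. Column $(i,b)$ is the indicator of the equations that contain $i$. Column $(e,b)$ is twice the indicator of $e$. The row and column sums are bounded, so $C_0=(1+\|\Phi\|)^2$ is bounded by an absolute constant.

The state space is $\mathbb R^L\times\mathbb R^M$. With $\mathbf e_t$ the unit vector of time $t$, put

$$B_t(\pm1)=(\mathbf e_t,\ \pm\Phi\mathbf e_t)\quad(t<L),\qquad B_t(\pm1)=0\quad(t\ge L).$$

For $T>L$, define

$$\Pi_\sigma(x',x'')=x''-\Phi\operatorname{diag}(\sigma(0),\dots,\sigma(L-1))\,x',\qquad\kappa_0=\sum_{t=0}^L\rho^t,\qquad\kappa_1=\sum_{t=L+1}^T\rho^t .$$

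We claim that

$$(\kappa_1/C_0)\,\Pi_\sigma^\top\Pi_\sigma\preceq K_0(\sigma)\preceq2C_0\kappa_0I+\kappa_1\Pi_\sigma^\top\Pi_\sigma . \tag{9}$$

Since $\Pi_\sigma B_t(\sigma(t))=0$, every noise-free trajectory satisfies $\Pi_\sigma x_t=\rho^{t/2}\Pi_\sigma x_0$. Together with $\|\Pi_\sigma\|^2\le C_0$, this gives the lower bound.

For the upper bound, apply $u_t=-\rho^{(t+1)/2}\mathbf e_t^\top x_0'$ for $t<L$, and zero input afterwards. The input cost is at most $\kappa_0|x_0|^2$. We have $|x_t|^2\le C_0\rho^t|x_0|^2$ for $t\le L$, and $x_t=\rho^{t/2}(0,\Pi_\sigma x_0)$ for $t\ge L$. This proves (9).

For $\beta\in\mathcal B^m$, let $x_\beta=(x',x'')$, where $x'$ is the indicator of the times $(i,\beta_i)$ and $(e,\beta_e)$, and $x''=(\epsilon_e)_e$. Then $|x_\beta|^2\le3M$. Take $W_{-1}^\beta=x_\beta x_\beta^\top$ and no other noise. With $z_i=\sigma(i,\beta_i)$,

$$(\Pi_\sigma x_\beta)_e=(\epsilon_e-z_{i_1}-z_{i_2}-z_{i_3})-2\sigma(e,\beta_e).$$

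The bracket equals $\pm2$ if $z$ satisfies $e$, and equals $0$ or $\pm4$ otherwise. The least absolute value of the whole entry, over the two choices of $\sigma(e,\beta_e)$, is accordingly $0$ or $2$. Hence $|\Pi_\sigma x_\beta|^2\ge4M\nu(z)\ge M$, and $J^*(W^\beta)\ge\kappa_1M/C_0$.

Let $\sigma_\alpha(i,b)=g(\alpha_i,b)$, and let $\sigma_\alpha$ choose a minimizing sign at every time $(e,b)$. Then $|\Pi_{\sigma_\alpha}x_\beta|^2=4M\nu(z(\alpha,\beta))$ for all $\beta$.

Let $X_\alpha$ be the slack in the upper bound of (9), and let $Y_\beta=W^\beta_{-1}$. Then (5) holds with $s'=n=L+M$, $\kappa=4M\kappa_1$ and $J_\beta\le6C_0\kappa_0M$. By Proposition 5 and $n=O(m)$, the gap $\gamma$ of any relaxation of size $s$ satisfies

$$\frac1\gamma\le6C_0^2\,\frac{\kappa_0}{\kappa_1}+4C_0(s+n+1)3^{-m}=O\Big(\frac{\kappa_0}{\kappa_1}+s2^{-m}\Big). \tag{10}$$

For (a), take $m=\max\{m_0,\ell\}$ and $T=L+\lceil\tau\rceil$. If $L+1>\tau/2$, the claimed gap is at most one. Otherwise $\rho^{L+1}\ge1/2$, so $\kappa_1\ge\tau/4$, while $\kappa_0\le L+1=O(\ell)$. The right side of (10) is then $O(\ell/\tau)$.

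For (b), take the largest $m$ with $(q_0+18q_0^3)m\le T/2$. Then $m=\Theta(T)$, $n\le2L\le T$ and $\kappa_0/\kappa_1\le2^{1-T}$. For $s\le2^{m/2}$, the right side of (10) is $O(2^{-m/2})$. ∎

Both exponents in (b) have the right order. Listing all schedules gives an exact relaxation of size $2^T$. The relaxation of [1] has gap at most $\sum_{t=0}^T4^t$ on these plants, by the argument in Section II.

## VI. Conclusions

We have shown that, for contractive plants, enumerating short windows of the schedule gives the best worst-case trade-off between size and gap, up to polynomial factors and a constant in the exponent. In particular, no polynomial-size family of relaxations in the model of Section II improves the worst-case gap of [1] by more than a constant factor.

The bounds concern the value certified by a single SDP in which the noise, or the actuation costs, enter only through the objective. They do not bound the running time of adaptive methods such as branch and bound. The constants have not been optimized, and the dimension of the hard plants grows with the parameters. Gaps close to one are treated only for time-varying multi-input actuators. Whether comparable bounds hold for undirected consensus networks with one actuator per node, such as the network simulated in [1], remains open.
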